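# The Best Possible Convergence Time of Two-Layer ReLU Networks for Frequency $k$: A Cubic Law Beyond the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much faster than its linearization a two-layer ReLU network can learn high frequencies. For data uniform on $\mathbb S^d$, the linear model of Basri, Jacobs, Kasten and Kritchman needs time of order $k^{d+1}$ to learn frequency $k$. We keep their network and Gaussian initialization, drop the linearization, and allow every width and every initialization scale $\kappa\le1$. The shortest gradient flow time in which some target with frequencies at least $k$ can be learned is then $k^{\min(d+1,3)}$, up to a factor $\log k$, with or without bias. In particular, the rates $k^2$ and $k^3$ measured for harmonics on $\mathbb S^1$ and $\mathbb S^2$ cannot be improved by leaving the lazy regime. In every higher dimension the law $k^{d+1}$ fails. We construct a target with no frequency below $k$ that is learned from a small random initialization in time $O(k^3\log k)$.

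## 1 Introduction

Neural networks tend to learn slowly varying functions before rapidly varying ones. Basri et al. [1] made this quantitative for a two-layer ReLU network with a fixed second layer. In the lazy regime, each spherical harmonic is learned at a rate given by an eigenvalue of a fixed kernel. Frequency $k$ then takes time $k^2$ on the circle, $k^3$ on $\mathbb S^2$, and $k^{d+1}$ on $\mathbb S^d$. Their experiments on $\mathbb S^1$ and $\mathbb S^2$ matched these rates at widths far below those the theory requires. They left open how relevant the lazy analysis is beyond such examples.

We determine how far these rates can be improved in the same network. The lower bounds below hold for every target with frequencies at least $k$, every width, and every $\kappa\le1$.

| Data | Linear model | Lower bound | Attained by some target |
|---|---|---|---|
| $\mathbb S^1$ | $k^2$ | $k^2$ | $k^2$ (lazy training) |
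| $\mathbb S^2$ | $k^3$ | $k^3/\log k$ | $k^3$ (lazy training) |
| $\mathbb S^d$, $d\ge3$ | $k^{d+1}$ | $k^3$ | $k^3\log k$ (Theorem 2) |

For a single harmonic the logarithm on $\mathbb S^2$ disappears. For $d\ge3$ it disappears if an arbitrarily small fixed fraction of the target may lie below frequency $k$. So the experiments of [1] were run in exactly the dimensions in which the lazy exponent is optimal for all high frequency targets.

The exponent 3 has a simple origin. The part of a normalized ReLU unit above frequency $k$ has norm of order $k^{-3/2}$ in every dimension. Small weights must therefore travel a distance $k^{3/2}$, and gradient flow needs time $k^3$ to do so. There are two difficulties. Large weights can gain much more by turning than by growing, and the lower bound must control all turning angles at once. For the upper bound, randomly placed units must find a tiny region of the sphere without any low frequency signal, and then fit the target to arbitrary accuracy.

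## 2 Prior Work

The linear model comes from [2, 3, 4], and its limitations are discussed in [5]. The decay $k^{-(d+1)}$ of its eigenvalues on $\mathbb S^d$ was found for $d=1,2$ in [1] and is proved in general in [6, 7]. The harmonic expansion of a single unit is given in [8].

The closest lower bounds are those of Wojtowytsch and E [9] and Na and Yang [10]. They combine the slow growth of the weights under gradient flow with approximation lower bounds, to produce hard targets in the mean-field scaling. We borrow their first step. Their bounds use the norm of the weights, which gives no information when the initial weights are large. Ours use the displacement, and apply to every high frequency target from the mean-field scaling through the lazy one. Zhang et al. [11] also prove that high frequencies are learned slowly under nonlinear finite-width dynamics.

Separations between trained networks and kernels, such as [12, 13], mostly concern sample complexity. Chizat et al. [14] prove convergence rates on the sphere for infinitely wide ReLU networks started near the target. Our example has finite width and starts from a random initialization. We know of no earlier determination of the best exponent in $k$.

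The early alignment of small weights was described by Maennel et al. [15] and analyzed in [16]. Our monotone quantity is in the spirit of the normalized margin of Lyu and Li [17]. The local bound for a single harmonic in Lemma 1 is of a kind studied by Sogge [18].

## 3 Background

### 3.1 The Nonlinear Dynamics

Let $x$ be uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this distribution. The network of [1] is

$$f(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i),\qquad \sigma(s)=\max(s,0).$$

The $a_i$ are fixed random signs, $w_i(0)\sim\mathcal N(0,\kappa^2I)$, and $b_i(0)=0$. In the bias-free model $b_i\equiv0$. The factor $1/\sqrt2$ in the homogeneous coordinates of [1] only rescales time and $\kappa$, and we omit it.

Put $v_i=\sqrt m\,(w_i,b_i)$ and $\bar x=(x,1)$, dropping the last coordinates in the bias-free model. Gradient flow on $L=\frac12\|y-f\|^2$ reads

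$$f=\operatorname{avg}_i a_i\sigma(v_i\cdot\bar x),\qquad \dot v_i=a_i\,\mathbb E\big[(y-f)\,\sigma'(v_i\cdot\bar x)\,\bar x\big],\qquad v_i(0)=\alpha v_i^0. \tag{1}$$

Here $\alpha=\kappa\sqrt m$, and $v_i^0$ is standard Gaussian in $w$ with $b=0$. Lazy training is the limit $\alpha\to\infty$. Our results apply to every locally absolutely continuous solution, with any choice of $\sigma'(0)\in[0,1]$. The chain rule and homogeneity give, for almost every $t$,

$$\dot L=-\operatorname{avg}_i|\dot v_i|^2,\qquad \operatorname{avg}_i v_i\cdot\dot v_i=\langle y-f,f\rangle. \tag{2}$$

Constants $c,C>0$ depend only on $d$ unless we say otherwise. We write $P_{<k}$ for the projection onto harmonics of degree less than $k$.

### 3.2 The Correlation of a Unit with a Function

For a function $g$ on $\mathbb S^d$ define $\Psi_g(w,b)=\mathbb E[g(x)\sigma(w\cdot x+b)]$. It is homogeneous of degree one.

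Let $g_n$ be a harmonic of degree $n\ge4$, let $u\in\mathbb S^d$, and let $j\in\{1,2\}$. Then

$$\mathbb E[g_n(x)\sigma(u\cdot x+b)^j]=\lambda_{n,j}(b)\,g_n(u),\qquad |\lambda_{n,j}(b)|\le Cn^{-(d+1)/2-j}. \tag{3}$$

To see this, let $P_{n,d}$ be the Gegenbauer polynomial with $P_{n,d}(1)=1$. The Funk–Hecke and Rodrigues formulas show that $\lambda_{n,j}(b)$ is a constant multiple of $(1-b^2)_+^{d/2+j}P_{n-j-1,\,d+2j+2}(-b)$. Now use $|P_{n,D}(\cos\theta)|\le C_D(n\sin\theta)^{-(D-1)/2}$ [19].

We also have $\|g_n\|_\infty\le Cn^{(d-1)/2}\|g_n\|$. So if $\|g\|=1$ and $P_{<k}g=0$, Cauchy–Schwarz gives

$$\max_{|v|=1}|\Psi_g(v)|\le Ck^{-3/2}. \tag{4}$$

For a single harmonic of degree $k$ the bound is $Ck^{-2}$.

Finally, let $\mathcal Cg$ be the restriction of $\Psi_g(\cdot,0)$ to $\mathbb S^d$. On every even degree $n$, its multiplier has absolute value of order $(1+n)^{-(d+3)/2}$ [8, Appendix D]. Hence every smooth even function $Z$ equals $\mathcal Ce$ for an even continuous $e$ with

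$$\|e\|_\infty\le C\|Z\|_{C^{d+2}}. \tag{5}$$

## 4 A Lower Bound for All Widths

**Theorem 1.** *Let $k\ge4$, $\|y\|\le1$, $\|g\|=1$ and $P_{<k}g=0$. For every $m$, $\kappa$ and $\delta\in(0,1)$, with or without bias, with probability at least $1-\delta$,*

$$|\langle f_t,g\rangle|\le\frac C\delta\sqrt{\frac{(1+\kappa^2)(1+t)}{\Lambda}}\qquad\text{for all }t\ge0,$$

*where $\Lambda$ is as follows.*

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| any such $g$ | $k^2$ | $k^3/\log k$ | $k^3$ | $k^3$ |
| $g$ a harmonic of degree $k$ | $k^2$ | $k^3$ | $k^4/\log k$ | $k^4$ |

Take $g=y$ and $\kappa\le1$. The error then stays above $1/2$ until time $c\delta^2\Lambda-1$. Since $g$ need not equal $y$, low frequency components of the target do not help to break this bound.

The proof measures the best rate at which a unit can gain correlation by a move of any length. Write $\Psi=\Psi_g$, and for $u\in\mathbb S^d$ let

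$$M(u)=\sup_{v\ne(u,0)}\frac{|\Psi(v)-\Psi(u,0)|}{|v-(u,0)|}.$$

**Lemma 1.** *For $u$ uniform on $\mathbb S^d$, $\mathbb E M(u)^2\le C/\Lambda$.*

*Proof.* Since $M\le\sqrt2$, we may assume $k\ge100$. Suppose first that the frequencies of $g$ lie in $[K,2K)$, with $K\ge k$. Let $S_s(u)$ be the supremum of $|\Psi|+K^{-1}|\nabla\Psi|$ over the ball of radius $s$ about $(u,0)$. Splitting by the size of $|v-(u,0)|$ gives

$$M(u)^2\le C\sum_s s^{-2}S_s(u)^2+C\max_{|v|=1}\Psi(v)^2, \tag{6}$$

where $s=2^j/K$ ranges over $[1/K,1/100]$. The gradient term is needed only for $s=1/K$. We claim that

$$\mathbb E S_s(u)^2\le Cs^dK^{-3}. \tag{7}$$

Let $\Theta(w,b)=\frac12\mathbb E[g(x)\sigma(w\cdot x+b)^2]$. It is homogeneous, smooth for $|b|<|w|$, and $\partial_b\Theta=\Psi$. Because $|x|=1$, it solves the wave equation $\partial_b^2\Theta=\Delta_w\Theta$, with the bias as time. Put

$$e(u)=\sum_{p=1}^{d+2}K^{-2p}|\nabla^p\Theta(u,0)|^2 .$$

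The wave equation reduces every derivative at $b=0$ to $w$-derivatives of $\Theta(\cdot,0)$ and $\Psi(\cdot,0)$. On the sphere these two functions are polynomials of degree less than $2K$. So (3) and Bernstein's inequality in $L^2$ give $\mathbb Ee(u)\le CK^{-(d+5)}$.

Fix $(w_1,b_1)$ within distance $s$ of $(u,0)$. Let $\Pi$ be the hyperplane $b=q\cdot w$, where $q=b_1w_1/|w_1|^2$. It contains $(w_1,b_1)$ and the origin, and $|q|\le2s$. Its part over the ball $B(u,4s)$ lies in the cone $|w-u|+|b|\le7s$. The local energy inequality for the wave equation, applied to the derivatives of $\Theta$, gives for $1\le p\le d+2$

$$\int_{B(u,4s)}|\nabla^p\Theta(w,q\cdot w)|^2dw\le C\int_{B(u,7s)}|\nabla^p\Theta(w,0)|^2dw .$$

Both integrands are homogeneous in $w$. We may therefore cancel a radial factor of order $s$, and obtain the same inequality for the spherical caps $\mathrm{cap}(w_1/|w_1|,s)$ and $\mathrm{cap}(u,14s)$. The Sobolev inequality on a cap of radius $1/K$ now gives

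$$K^{-2p}|\nabla^p\Theta(w_1,b_1)|^2\le CK^d\int_{\mathrm{cap}(u,14s)}e,\qquad p=1,2 .$$

Hence $S_s(u)^2\le CK^{d+2}\int_{\mathrm{cap}(u,14s)}e$. Averaging over $u$ proves (7).

By (4), (6) and (7), $\mathbb EM^2\le CK^{-3}(1+\sum_ss^{d-2})$. This is the first row of the table with $K$ in place of $k$. For general $g$, sum over the blocks $K=2^jk$ by Minkowski's inequality.

Now let $g$ be a harmonic of degree $k$. For $1/k\le s\le1/100$, Funk–Hecke gives

$$\int_{\mathrm{cap}(u,s)}g(x)P_{k,d}(u\cdot x)\,dx=g(u)\int_{\mathrm{cap}(u,s)}P_{k,d}(u\cdot x)^2dx .$$

The last integral is at least $cs\,k^{1-d}$, by the standard asymptotics of $P_{k,d}$ [19]. Thus $g(u)^2\le Ck^{d-1}s^{-1}\int_{\mathrm{cap}(u,s)}g^2$. By (3), the supremum of $\Psi^2$ over the ball of radius $s$ has expectation at most $Ck^{-4}s^{d-1}$. At $s=1/k$ this agrees with (7). So (6) gives $\mathbb EM^2\le Ck^{-4}(1+\sum_ss^{d-3})$, which is the second row. ∎

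*Proof of Theorem 1.* By (2) and Cauchy–Schwarz, $\operatorname{avg}_i|v_i(t)-v_i(0)|^2\le tL(0)$. Let $u_i$ be the initial direction of $w_i$. Homogeneity gives $|\Psi(v_i(t))-\Psi(v_i(0))|\le M(u_i)|v_i(t)-v_i(0)|$. Hence

$$|\langle f_t,g\rangle|\le|\langle f_0,g\rangle|+\sqrt t\,\big(L(0)\operatorname{avg}_iM(u_i)^2\big)^{1/2}.$$

The signs are independent, so $\mathbb EL(0)\le1+\kappa^2$. By (3), $\mathbb E\langle f_0,g\rangle^2\le C\kappa^2k^{-(d+3)}$. Lemma 1, Cauchy–Schwarz and Markov's inequality finish the proof. ∎

The dynamics entered only through the bound on the displacement. The theorem therefore also holds for training on any number of uniform samples. It holds for gradient descent as well, with $t=\sum_j\eta_j$, if step $j$ lowers the loss by at least $\frac12\eta_j|\nabla L|^2$.

## 5 A Target Learned in Cubic Time

**Theorem 2.** *Fix $d\ge3$, $\varepsilon\in(0,\frac12)$ and $N\ge4$. For every large $k$ there is a continuous target $y$, with $\|y\|=1$ and $P_{<k}y=0$, that has the following property. Let $k^4\le m\le k^N$, with or without bias. With probability $1-o(1)$ over $(a_i,v_i^0)$, for all sufficiently small $\kappa$,*

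$$\|y-f_t\|\le\varepsilon\qquad\text{for all }t\ge C_{d,\varepsilon,N}\,k^3\log k .$$

*If we require only $\|P_{<k}y\|\le\varepsilon$, there is a target for which $t\ge C_{d,\varepsilon}\,k^3$ suffices.*

The linear model needs time $ck^{d+1}$ for either target. The second statement matches Theorem 1 up to a constant factor.

### 5.1 Training from a Small Initialization

While $f$ is negligible, each unit follows the *free flow* $\dot v=a\nabla\Psi_y(v)$. We show that if this flow leads every unit to a global maximum of the correlation, then the interacting dynamics do at least as well as growth in those fixed directions.

**Theorem 3.** *Let $y$ be bounded, with $\|y\|=1$. Suppose $h=\max_{|v|=1}|\Psi_y(v)|$ is attained at finitely many points. Fix $m$ and $(a_i,v_i^0)$. Suppose the free flow from each $v_i^0$ stays in $\{b=0,\ w\ne0\}$, and its direction converges to a point $u_i$ with $a_i\Psi_y(u_i)=h$. Let $F=\operatorname{avg}_ia_i\sigma(u_i\cdot\bar x)$. Then for every $t>0$,*

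$$\limsup_{\kappa\to0}\|y-f_t\|^2\le1-\frac{h^2}{\|F\|^2}\big(1-e^{-2\|F\|^2t}\big).$$

*Proof.* Put

$$R^2=\operatorname{avg}_i|v_i|^2,\qquad \Gamma=\tfrac12-L=\langle f,y\rangle-\tfrac12\|f\|^2,\qquad Q=\frac{2(hR-\Gamma)}{R^2}.$$

*A monotone quantity.* We have $\langle f,y\rangle\le hR$. By (2), $\dot\Gamma\ge\dot R^2$ and

$$\dot R=\frac{2\Gamma-\langle f,y\rangle}{R}\ge\frac{2\Gamma-hR}{R}=h-QR .$$

Whenever $\dot R\ge0$, it follows that

$$\tfrac12R^2\dot Q=-\dot\Gamma+\dot R\,\frac{2\Gamma-hR}R\le-\dot\Gamma+\dot R^2\le0 .$$

Suppose that $Q\le q$ and $qR<h$ at some time $t_1$, with $q>0$. As long as $qR<h$, we then have $Q\le q$ and $\dot R\ge h-qR>0$. On this interval $1-qR/h\le e^{-q(t-t_1)}$, and so

$$2\Gamma\ge2hR-qR^2=\frac{h^2}q\Big(1-\big(1-\tfrac{qR}h\big)^2\Big)\ge\frac{h^2}q\big(1-e^{-2q(t-t_1)}\big). \tag{8}$$

If $R$ reaches $h/q$, then $2\Gamma\ge h^2/q$ from that time on. So the outer inequality in (8) holds for all $t\ge t_1$. It remains to show that $Q(t_1)\to\|F\|^2$ and $R(t_1)\to0$ when first $\alpha\to0$ and then $t_1\to0$.

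*The initial phase.* Constants may now depend on $h$. Write $\dot v_i=a_i\nabla\Psi_y(v_i)+e_i$. For small $\alpha$ the speeds are bounded, so $|e_i|\le2R\le C(\alpha+t)$. Since $y$ is bounded, $\nabla\Psi_y$ is locally Lipschitz near $\{b=0,w\neq0\}$. By Gronwall's inequality, $v_i(\alpha s)/\alpha$ converges to the free trajectory on bounded intervals of $s$.

Let $\hat v_i=v_i/|v_i|$ and $\Delta_i=h-a_i\Psi_y(\hat v_i)\ge0$. Given a small $t_1$, we can choose $S$ so that for all small $\alpha$, at time $t_0=\alpha S$,

$$\Delta_i\le t_1^2,\qquad|\hat v_i-u_i|\le t_1,\qquad|v_i|\ge c_S\alpha .$$

Let $p_i$ be the spherical gradient of $a_i\Psi_y$ at $\hat v_i$. Then

$$\frac d{dt}|v_i|=h-\Delta_i+e_i\cdot\hat v_i,\qquad \dot\Delta_i=-\frac{p_i\cdot(p_i+e_i)}{|v_i|}\le\frac{|e_i|^2}{4|v_i|}.$$

While $t\le t_1$ and $\Delta_i\le h/4$, the first equation gives $|v_i|\ge c_S\alpha+h(t-t_0)/2$. The second then gives $\Delta_i\le Ct_1^2+C_S\alpha$. So for small $\alpha$ we have $\Delta_i=O(t_1^2)$ throughout $[t_0,t_1]$, and $|v_i(t_1)|=ht_1+O(t_1^2)$.

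It follows that $\operatorname{avg}_i|v_i|=R-O(t_1^3)$ and $hR-\langle f,y\rangle=O(t_1^3)$ at time $t_1$. The maximizers are isolated, so $\hat v_i(t_1)\to u_i$ as $t_1\to0$. Therefore

$$Q(t_1)=\frac{2(hR-\langle f,y\rangle)}{R^2}+\frac{\|f\|^2}{R^2}\longrightarrow\|F\|^2 .\qquad∎$$

### 5.2 The Ring Target

Our target is essentially a network of $2\ell$ units with alternating signs, whose weights lie on a circle of radius $\rho$ around the pole. Here $\ell$ is even and large, and $\rho\le\ell^{-10}$. Let

$$p_j=\big(\cos\tfrac{\pi j}\ell,\sin\tfrac{\pi j}\ell,0,\dots,0\big)\in\mathbb R^d,\qquad 0\le j<2\ell .$$

The alternating average $\operatorname{avg}_j(-1)^j$ annihilates polynomials in $p_j$ of degree less than $\ell$.

Write $x=(\omega,z)/\sqrt{1+z^2}$ with $\omega\in\mathbb S^{d-1}$ and $z\in\mathbb R$. Then $\omega$ is uniform, and $z$ is independent of it with density $c_d(1+z^2)^{-(d+1)/2}$. Define

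$$G(\omega,s)=\operatorname{avg}_j(-1)^j|p_j\cdot\omega+s|,\qquad y_0(x)=(1+z^2)^{(d+2)/2}\,G(\omega,z/\rho).$$

The function $G$ is even in $s$ and vanishes for $|s|\ge1$. The function $y_0$ is even and has mean zero, so we may replace $\sigma$ by $|\cdot|/2$ in $\Psi_{y_0}$.

Write $w=(w',w_0)$ with $w'\in\mathbb R^d$, and put $(V,\tau)=(w',b)/(\rho|w_0|)$. The weight in $y_0$ cancels the density, and

$$\Psi_{y_0}(w,b)=\tfrac{c_d}2\rho^2|w_0|\,U_\rho(V,\tau),\qquad U_\rho(V,\tau)=\mathbb E_\omega\!\int G(\omega,s)\Big|V\!\cdot\omega+s+\tau\sqrt{1+\rho^2s^2}\Big|\,ds. \tag{9}$$

Now $G$ is the second derivative in $s$ of the compactly supported function $\frac16\operatorname{avg}_j(-1)^j|p_j\cdot\omega+s|^3$. Integrating by parts,

$$U_0(V,\tau)=\tfrac13\mathbb E_\omega\operatorname{avg}_j(-1)^j|(V-p_j)\cdot\omega+\tau|^3,\qquad U(V):=U_\rho(V,0)=c\operatorname{avg}_j(-1)^j|V-p_j|^3. \tag{10}$$

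**Lemma 2.** *There is $c_0\in(0,1)$ such that the following hold for all large $\ell$, with $\mathcal N_j=\{|(V-p_j,\tau)|\le c_0/\ell\}$.*

- *(a) $c\ell^{-4}\le U(p_0)\le C\ell^{-4}$.*
- *(b) On $\mathcal N_j$, $(-1)^jU_0\ge0$ and $(-1)^j\nabla^2U_\rho\preceq-c\ell^{-2}I$.*
- *(c) Outside $\bigcup_j\mathcal N_j$, $|U_0|\le(1-c)U(p_0)$.*

The proof is in Appendix A.

The function $\Psi^0=\Psi_{y_0}(\cdot,0)$ vanishes on the equator $w_0=0$, where units could stall. We make a small change there. Fix a smooth even $\chi$ with $\chi(0)>0$, $\chi'>0$ on $(0,1]$, and $\chi(s)=|s|$ for $|s|\ge\frac12$. On the unit sphere set

$$\Psi^1(w)=\Psi^0(w',\chi(w_0)).$$

The two functions differ only for $|w_0|\le\frac12$. There $\Psi^0=c\rho^{-1}w_0^{-2}Z(w',\rho w_0)$, where $Z(w',\zeta)=\operatorname{avg}_j(-1)^j|w'-\zeta p_j|^3$. The function $Z$ extends to a bounded holomorphic function on a fixed complex neighborhood of $\{0.8\le|w'|\le1,\ \zeta=0\}$, and vanishes to order $\ell$ in $\zeta$. Cauchy's estimates show that $\Psi^1-\Psi^0$ is smooth on the sphere, with

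$$\|\Psi^1-\Psi^0\|_{C^{d+2}}\le C(C\rho)^{\ell-1}. \tag{11}$$

**Lemma 3.** *There is $r_*$ with $|r_*-1|<c_0/\ell$ such that the following holds. For $a=\pm1$ and almost every starting point, gradient ascent of $a\Psi^1$ on $\mathbb S^d$ converges to one of the peaks*

$$u_{j,\pm}=\frac{(\rho r_*p_j,\pm1)}{\sqrt{1+\rho^2r_*^2}},\qquad(-1)^j=a .$$

*For a uniform starting point these $2\ell$ limits are equally likely. The $\delta$-neighborhood of each such trajectory has measure at most $C\delta$.*

The proof is in Appendix B.

### 5.3 Removing the Low Frequencies

We construct $y=y_0+e$, where $e$ is even and continuous, has mean zero, and satisfies $\|e\|_\infty\le\rho^3$. We normalize $y$ at the end.

**The approximate version.** Fix a large $\ell=\ell(d,\varepsilon)$ and let $\rho=c\varepsilon^2/k$. Define $e$ by $\mathcal Ce=\Psi^1-\Psi^0$. By (5) and (11) it has the stated properties, and $\mathcal Cy=\Psi^1$.

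If $q$ has degree less than $k$, then $\mathbb E_\omega q^2$ is a nonnegative polynomial of degree at most $2k$ in the last coordinate of $x$. Nikolskii's inequality in the interior of an interval gives $\mathbb E[q^2;|z|\le\rho]\le C\rho k\|q\|^2$. Hence $\|P_{<k}y_0\|\le C\sqrt{\rho k}\,\|y_0\|$. The perturbation $e$ is negligible by (13) below, so $\|P_{<k}y\|\le\varepsilon\|y\|$.

**The exact version.** Let $\ell=2\lceil A\log k\rceil$, with $A=A(d,N)$ large, and let $\rho=\ell/(\mathrm e^3k)$. Since $\partial_s^2G=2\operatorname{avg}_j(-1)^j\delta_{-p_j\cdot\omega}$, the moments $\int G(\omega,s)s^n\,ds$ vanish for $n\le\ell-3$. For $q$ of degree less than $k$,

$$\langle y_0,q\rangle=c_d\,\mathbb E_\omega\int G(\omega,z/\rho)\sqrt{1+z^2}\;q(\omega\cos\theta,\sin\theta)\,dz,\qquad\theta=\arctan z .$$

The last factor is a trigonometric polynomial in $\theta$ of degree less than $k$. So the function multiplying $G$ is holomorphic for $|z|\le\ell/k$, and is bounded there by $2\mathrm e^{2\ell}\|q\|_\infty$. Its Taylor remainder after degree $\ell-3$ is at most $C\mathrm e^{-\ell}\|q\|_\infty$ on $|z|\le\rho$. Using $\|q\|_\infty\le Ck^{d/2}\|q\|$ and (11), we get

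$$\|P_{<k}\Psi^1\|\le Ck^{d/2}\mathrm e^{-\ell}. \tag{12}$$

Simply subtracting this remainder could change the flow in regions where $\Psi^1$ is even smaller. We cancel it instead with tiny bumps that the units never meet.

By Carathéodory's theorem there is an antipodally symmetric cubature formula that is exact to degree $2k$. It has at most $Ck^d$ nodes $z_i$, with positive weights $\beta_i$ summing to one. Put $\delta=k^{-(d+N+1)}$ and rotate the nodes at random. By Lemma 3, a given trajectory comes within $2\delta$ of a node with probability at most $Ck^d\delta$. So we can fix a rotation for which the trajectory of a random unit does so with probability at most $Ck^{-N-1}$. Each peak is the limit with probability $1/(4\ell)$, so no node is closer than $2\delta$ to a peak.

Let $\phi(z\cdot w)$ be a smooth probability density in $w$, supported in $\mathrm{cap}(z,\delta)$, with $C^{d+2}$ norm at most $C\delta^{-2d-2}$. Since $|P_{n,d}(\cos\theta)-1|\le n\theta$, its Funk–Hecke multipliers satisfy $\phi_n\ge\frac12$ for $n<k$. Obtain $\tilde q$ from $P_{<k}\Psi^1$ by dividing the component of degree $n$ by $\phi_n$, and set

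$$B(w)=\sum_i\beta_i\,\tilde q(z_i)\,\phi(z_i\cdot w).$$

Then $B$ is even. For a harmonic $Y$ of degree $n<k$, exactness gives $\langle B,Y\rangle=\phi_n\langle\tilde q,Y\rangle=\langle\Psi^1,Y\rangle$. By (12), $\|B\|_{C^{d+2}}\le Ck^d\mathrm e^{-\ell}\delta^{-2d-2}\le\rho^4$ if $A$ is large.

Define $e$ by $\mathcal Ce=\Psi^1-\Psi^0-B$. Then $\|e\|_\infty\le\rho^3$ and $\mathcal Cy=\Psi^1-B$. The latter has no frequency below $k$. Since $y$ is even and $\mathcal C$ is injective on even functions, $P_{<k}y=0$.

### 5.4 Proof of Theorem 2

*The free flow.* Since $y$ is even with mean zero, $\Psi_y$ is even in $b$. So the free flow keeps $b=0$, and after a time change its direction follows gradient ascent of $a\,\mathcal Cy$. With probability $1-O(1/k)$, none of the $m\le k^N$ trajectories meets the support of $B$. Each of them then converges to a peak, by Lemma 3.

*The peaks are the only global maximizers.* On $|v|=1$ we have $|w_0|=(1+\rho^2|V|^2+\rho^2\tau^2)^{-1/2}$, so $|w_0\tau|\le1/\rho$. By (9), $|U_\rho-U_0|\le C\rho^2|\tau|$. Therefore

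$$\frac{2}{c_d\rho^2}\Psi_y=|w_0|\,U_0(V,\tau)+O(\rho),$$

and $\rho\ll\ell^{-4}$. By Lemma 2, $|\Psi_y|$ can be maximal only on some $\mathcal N_j$, at a point where $(-1)^j\Psi_y>0$.

On $\mathcal N_j$, the factor $|w_0|$ and the perturbation $e$ change the Hessian of the left side by $O(\rho)$. Here we use $|\nabla^2\Psi_e|\le C\|e\|_\infty$ near $b=0$. So $(-1)^j\Psi_y$ is strictly concave in $(V,\tau)$ on $\mathcal N_j$. The peak is a critical point, because $\mathcal Cy=\Psi^1$ near it and $\Psi_y$ is even in $b$. It is therefore the unique maximizer in $\mathcal N_j$. By symmetry $|\Psi^1|$ has the same value at all peaks. Thus Theorem 3 applies to $y/\|y\|$, in both models.

*The aligned network.* For $r$ near 1 let

$$F_r(x)=\frac12\operatorname{avg}_j(-1)^j\frac{|(\rho rp_j,1)\cdot x|}{\sqrt{1+\rho^2r^2}}=(1+O(\rho^2))\,\frac{\rho r}2\,G\Big(\omega,\frac z{\rho r}\Big).$$

By (9), $\mathbb E_\omega\int G^2ds=\operatorname{avg}_j(-1)^jU(p_j)=U(p_0)$. Hence

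$$\|y_0\|^2\asymp\rho\ell^{-4},\qquad\|F_1\|^2\asymp\rho^3\ell^{-4},\qquad\|F_{r_*}\|=(1+O(1/\ell))\|F_1\| . \tag{13}$$

Also $F_1=(1+O(\rho^2))\frac\rho2y_0$ pointwise, and $F_1$ is an average of signed units with weights of norm one. So

$$h\ge\langle F_1,y\rangle/\|y\|=(1-o(1))\|F_1\| .$$

Because $u_{j,-}=-u_{j+\ell,+}$, a random unit placed at its limit under Lemma 3 has mean $F_{r_*}$. The average $F$ of $m$ such units satisfies $\mathbb E\|F-F_{r_*}\|^2\le1/m\le k^{-4}$, which is $o(\|F_1\|^2)$. With probability $1-o(1)$, therefore,

$$\frac h{\|F\|}\ge1-O(1/\ell)-o(1),\qquad\|F\|^{-2}\le C\rho^{-3}\ell^4 .$$

By Theorem 3, for small $\kappa$ the error is below $\varepsilon$ at time $C\rho^{-3}\ell^4\log(2/\varepsilon)$. It stays below $\varepsilon$ afterwards, by (2). This time is $O(k^3\log k)$ in the exact version and $O(k^3)$ in the approximate one. ∎

## 6 Discussion

The lazy exponent $d+1$ has two parts. An exponent 3 is forced by the kink of the ReLU. For $d\ge3$, the remaining $d-2$ comes from keeping the units spread over the sphere, and the network can remove it by gathering them.

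Several questions remain. Theorem 2 concerns gradient flow on the population loss. We do not bound how small $\kappa$ must be, or the step size and sample size needed to follow the flow. Its target is a superposition of harmonics. For a single harmonic, Theorem 1 shows that the lazy exponent is optimal also on $\mathbb S^3$, but for $d\ge4$ we do not know whether any harmonic is learned in time near $k^4$. Finally, as in the theory of [1], the second layer is fixed throughout.

## Appendix

## A The Peaks of the Correlation (Lemma 2)

### A.1 Useful Sums and Integrals

Let $\gamma\in[0,\pi]$. The function $|\cos\gamma-\cos\theta|$ is a trigonometric polynomial on each of two arcs, and its first derivative jumps by $2\sin\gamma$ at $\theta=\pm\gamma$. Its cube is $C^2$, and the third derivative jumps by $12\sin^3\gamma$ at the same points. The alternating average selects the Fourier coefficients at odd multiples of $\ell$. Integrating by parts gives, uniformly in $\gamma$ and $\psi$,

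$$\ell^2\operatorname{avg}_j(-1)^j\big|\cos\gamma-\cos(\tfrac{\pi j}\ell-\psi)\big|=-\frac4\pi\sin\gamma\sum_n\frac{\cos n\ell\gamma\,\cos n\ell\psi}{n^2}+O(1/\ell), \tag{14}$$

$$\ell^4\operatorname{avg}_j(-1)^j\big|\cos\gamma-\cos(\tfrac{\pi j}\ell-\psi)\big|^3=\frac{24}\pi\sin^3\gamma\sum_n\frac{\cos n\ell\gamma\,\cos n\ell\psi}{n^4}+O(1/\ell). \tag{15}$$

Here and below, sums over $n$ run over the positive odd integers. If $\cos\gamma$ is replaced by a number outside $(-1,1)$, both left sides vanish.

For $r\ge0$ and $\xi\in\mathbb R$ define

$$J_K(r,\xi)=\frac1\pi\int_0^\pi\sin^3\gamma\,\cos K\gamma\,\cos K\psi\,d\psi,\qquad\cos\gamma=r\cos\psi+\xi .$$

The integrand is taken to be zero where $|r\cos\psi+\xi|\ge1$. We need two limits as $K\to\infty$. For both, write $2\cos K\gamma\cos K\psi=\cos K(\gamma-\psi)+\cos K(\gamma+\psi)$.

**First limit.** If $K(r-1,\xi)\to(A,B)$, then $K(\psi-\gamma)\to(A\cos\psi+B)/\sin\psi$ pointwise. Dominated convergence and the Riemann–Lebesgue lemma give

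$$J_K\to J(A,B)=\frac1{2\pi}\int_0^\pi\sin^3\psi\,\cos\frac{A\cos\psi+B}{\sin\psi}\,d\psi .$$

Note that $|J(A,B)|<J(0,0)$ unless $A=B=0$.

**Second limit.** If $K|(r-1,\xi)|\to\infty$, then $J_K\to0$. To prove this, pass to a subsequence. If $|(r,\xi)|\to\infty$ or $(r,\xi)\to(0,\pm1)$, the amplitude $\sin^3\gamma$ tends to zero in measure. Otherwise $(r,\xi)$ converges to some other point, and we use

$$\gamma'\ge0,\qquad\gamma'^2-1=\frac{(r^2-1+\xi^2)+2r\xi\cos\psi}{\sin^2\gamma}.$$

The two coefficients in the numerator vanish together only at $(1,0)$ and $(0,\pm1)$. Near $(1,0)$ their combined size is comparable to $|(r-1,\xi)|$. So, outside an interval of any fixed small length, $K|\gamma'\pm1|\to\infty$ uniformly. The function $\gamma'$ is monotone on boundedly many pieces, since $\gamma'^2$ is a rational function of $\cos\psi$ of bounded degree. The amplitude has variation at most 2. Integrating by parts on each piece (van der Corput's first derivative test) proves the claim.

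### A.2 The Values

Write $\omega=(\nu\cos\psi,\nu\sin\psi,\omega'')$ and $V=(r\cos\varphi,r\sin\varphi,V'')$. Since $d\ge3$, $\omega''$ has a density on the unit ball of $\mathbb R^{d-2}$. It is independent of the uniform angle $\psi$. By (10) and (15),

$$\ell^4U_0(V,\tau)=\frac8\pi\sum_n\frac{\cos n\ell\varphi}{n^4}\,\mathbb E\Big[\nu^3J_{n\ell}\Big(r,\frac{V''\cdot\omega''+\tau}\nu\Big)\Big]+O(1/\ell).$$

Take any sequence of points with $\ell\to\infty$, and pass to a subsequence. If $\ell|(r-1,V'',\tau)|\to\infty$, the second limit applies for almost every $\omega''$, and $\ell^4U_0\to0$. Otherwise $\ell(r-1,V'',\tau)\to(A,Z,T)$ and $\ell\varphi\to\Phi$ modulo $2\pi$. Then

$$\ell^4U_0\to\frac8\pi\sum_n\frac{\cos n\Phi}{n^4}\,\mathbb E\Big[\nu^3J\Big(nA,\frac{n(Z\cdot\omega''+T)}\nu\Big)\Big].$$

This limit is continuous in $(A,Z,T,\Phi)$ and positive at the origin. Its absolute value is maximal only when $(A,Z,T)=0$ and $\Phi\in\pi\mathbb Z$. This proves (a), the sign assertion in (b) for small $c_0$, and (c) for any fixed $c_0$.

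### A.3 The Hessian

By symmetry take $j=0$. Put $n_\rho(s)=\sqrt{1+\rho^2s^2}$, and let $s_*$ solve $V\cdot\omega+s+\tau n_\rho(s)=0$. By (9), the second derivative of $U_\rho$ in the unit direction $(X,\theta)$ is

$$2\,\mathbb E_\omega\frac{G(\omega,s_*)\,\big(X\cdot\omega+\theta n_\rho(s_*)\big)^2}{1+\tau n_\rho'(s_*)}. \tag{16}$$

At $(p_0,0)$ we have $s_*=-\nu\cos\psi$, and (14) gives

$$\ell^2G(\omega,s_*)=-\frac4\pi\,\nu|\sin\psi|\sum_n\frac{\cos^2n\ell\psi}{n^2}+O(1/\ell).$$

As $\ell\to\infty$, $\cos^2n\ell\psi$ tends weakly to $\frac12$. The form $\mathbb E[\nu|\sin\psi|(X\cdot\omega+\theta)^2]$ is positive definite. So (16) is at most $-c\ell^{-2}$ at $(p_0,0)$.

The indices $j$ with $p_j\cdot\omega+s>0$ form a cyclic interval, so $|\partial_sG|\le1/\ell$. On $\mathcal N_0$ the root $s_*$ moves by at most $3c_0/\ell$. Hence (16) changes by at most $Cc_0\ell^{-2}+O(\rho)$. Choosing $c_0$ small proves (b). ∎

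## B The Flow of a Single Unit (Lemma 3)

### B.1 The Kernel

Here $V=w'/(\rho\chi(w_0))$, so $\Psi^1$ is a positive multiple of $\chi(w_0)U(V)$. Use the orthogonal coordinates

$$w'=\sqrt{1-w_0^2}\,(\cos\vartheta\cos\varphi,\ \cos\vartheta\sin\varphi,\ \mathbf n\sin\vartheta),\qquad0\le\vartheta\le\tfrac\pi2,\quad \mathbf n\in\mathbb S^{d-3}.$$

Put $r=|V|\cos\vartheta$. Then $U=0$ when $r=0$. For $r>0$ define $\mu\ge0$ by $\cosh\mu=(1+|V|^2)/(2r)$. By (10), $U=c\,r^{3/2}H$, where

$$H(\mu,\varphi)=\operatorname{avg}_j(-1)^j\big(\cosh\mu-\cos(\varphi-\tfrac{\pi j}\ell)\big)^{3/2}.$$

For $X\ge0$ we have

$$X^{3/2}=\frac1\pi\int_0^\infty\Big(X-\lambda+\frac{\lambda^2}{X+\lambda}\Big)\frac{d\lambda}{\sqrt\lambda}.$$

The alternating average removes the term $X-\lambda$. Substitute $\cosh s=\lambda+\cosh\mu$, and use the Fourier series $\sinh s/(\cosh s-\cos\psi)=\sum_{l\in\mathbb Z}\mathrm e^{-|l|s+il\psi}$. This gives

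$$H(\mu,\varphi)=\frac1\pi\int_\mu^\infty(\cosh s-\cosh\mu)^{3/2}\,\frac{\sinh\ell s\,\cos\ell\varphi}{\cosh^2\ell s-\cos^2\ell\varphi}\,ds. \tag{17}$$

So $\Psi^1$ has the sign of $\cos\ell\varphi$, and we can read off two further facts. Primed constants may depend on $\ell$, $\rho$ and the starting point.

**(i)** For $0\le\varphi\le\pi/\ell$, $\partial_\varphi\Psi^1\le-c'r^\ell\sin\ell\varphi$. Indeed, the derivative of the fraction in (17) with respect to $\cos\ell\varphi$ is at least $\sinh\ell s/\cosh^2\ell s$. The resulting integral is at least $c'\mathrm e^{(3/2-\ell)\mu}$, and $\mathrm e^{-\mu}\ge c'r$ because $V$ is bounded.

**(ii)** For $|w_0|<1$ and $0<\vartheta<\pi/2$, $\partial_\vartheta\Psi^1$ has the sign of $-\cos\ell\varphi$. Indeed, increasing $\vartheta$ decreases $r$ and increases $\mu$, and $|H|$ decreases in $\mu$.

### B.2 Critical Points

By (i) and (ii), a critical point with $\Psi^1>0$ has $\vartheta=0$ and $\varphi\in\frac{2\pi}\ell\mathbb Z$. Consider the meridian $\vartheta=\varphi=0$, $w_0>0$. On it $r$ is a decreasing function of $w_0$, and $\mu=|\log r|$. For $r\le2$ we have $\chi(w_0)=(1+\rho^2r^2)^{-1/2}$.

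For $r<1$, both $H$ and $r^{3/2}(1+\rho^2r^2)^{-1/2}$ have positive derivative in $r$, so there is no critical point. For $|r-1|\le c_0/\ell$, Lemma 2(b) makes $\Psi^1$ strictly concave in $r$, so there is at most one.

For $r\ge1+c_0/\ell$ we claim that $-\partial_\mu H>\frac32H$.

- If $\mu\ge2/\ell$, substitute $s=\mu+s'$ in (17). The integrand becomes $\big(2\sinh(\mu+\frac{s'}2)\sinh\frac{s'}2\big)^{3/2}/\sinh\ell(\mu+s')$. Its logarithmic derivative in $\mu$ is at most $\frac32\coth\mu-\ell\le\frac32-\frac\ell4$.
- If $c_0/(2\ell)\le\mu\le2/\ell$, differentiate (17) and keep only $s\in[3/\ell,4/\ell]$. This gives $-\partial_\mu H\ge c\ell^{-3}$, while $H\le H(0,0)\le C\ell^{-4}$.

The claim follows for large $\ell$. Thus $U(rp_0)$ has negative derivative in this range. Since $\chi$ increases with $w_0$, there is no critical point here with $w_0>0$.

The remaining candidates are the equatorial points $(p_j,0)$ with $j$ even. Near them $U>0$ and $V\cdot\nabla U<0$, so the flow increases $|w_0|$. They are not local maxima, and no trajectory with $w_0\ne0$ converges to one. The maximum of $\Psi^1$ is therefore attained at the unique critical point $r=r_*$ in $|r-1|<c_0/\ell$, and at its symmetric images.

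### B.3 Convergence

Rotation by $\pi/\ell$ changes the sign of $\Psi^1$, so we may take $a=1$. By symmetry, we may assume that the starting point has $w_0>0$, $0<\vartheta<\pi/2$ and $0<\varphi<\pi/\ell$. The boundary of this region lies in fixed sets of symmetries of $\Psi^1$, so the trajectory stays inside. By (i), $\varphi$ decreases.

Let $r_w=|(w_1,w_2)|$. Near $r_w=0$ the function $\Psi^1$ is smooth, and by its rotational antisymmetry it vanishes to order $\ell$ there. So while $\ell\varphi\ge\pi/2$,

$$\dot\varphi\le-c'r_w^{\ell-2},\qquad\Big|\frac d{dt}\log r_w\Big|\le C'r_w^{\ell-2}.$$

Hence $r_w$ stays bounded below during this phase, and $\ell\varphi$ falls below $\pi/2$ in finite time. From then on $\Psi^1$ is positive and increasing. The limit set of the trajectory is a connected set of critical points of positive value. By Section B.2 it is a single peak. The peaks are equally likely by symmetry.

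Finally, $\mathbf n$ is constant along the trajectory and $\varphi$ is monotone. By (ii), $\vartheta$ is monotone on each of two time intervals. So $w'/|w'|$ traces a curve of length at most $2\pi$ in $\mathbb S^{d-1}$. The trajectory lies in the union of the meridians over this curve, which is the image of a square under a map with bounded Lipschitz constant. Its $\delta$-neighborhood therefore has measure at most $C\delta^{d-2}\le C\delta$. ∎
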